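# A dichotomy for the complexity of Newton's method on spaces with an additive convergence structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meyer's theorem, refined by Argyros and Hilout, shows that Newton's method (NM) converges when the equation has a suitable order convex majorant $L$ in an ordered Banach space. We determine how many steps are needed. We assume that this space has an order unit norm, that $\|L'\|\le t<1$, and that the convergence structure is additive, as it is in the monotone Newton theorem. No Lipschitz condition on the derivative is imposed. Put $\kappa=1/(1-t)$. If the cone is uniformly regular, the worst-case number of steps for a fixed accuracy relative to $\|L(0)\|$ is of order $\log\kappa$, even in infinite dimension. For every other cone, the worst-case error of (NM) equals the bound for the simple iteration at every step, and the number of steps is asymptotic to $\kappa\log\kappa$. In dimension $d$, the error after $n$ steps is at most $\kappa(1-\kappa^{-d/n})^n\|L(0)\|$, and for the orthant we find the worst-case error exactly. For the normed and componentwise structures, which are not additive, we prove a dimension-free $O(\log\kappa)$ bound.

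**Keywords:** Newton's method; Convergence structure; Ordered Banach space; Monotone convergence; Worst-case error

## 1. Introduction

This paper is about the number of steps that Newton's method (NM) needs to approximate a solution of

$$F(x)=0. \tag{1.1}$$

Two classical kinds of theorem guarantee convergence from a given starting point. Those of Kantorovich type compare $F$ with a scalar majorant. The monotone theorems use a partial order and convexity [13,16]. Meyer [10] brought both into one framework by comparing $F$ with an order convex majorant $L$ on a cone, and Argyros and Hilout [2] refined his estimates with a second, centered majorant.

This framework says little about speed. The majorizing sequence in [2, Theorem 3.1] depends on the iterates, and its convergence is proved by comparison with the simple iteration $L^n(0)$. If $\|L'\|\le t<1$, the resulting a priori bound is that of Banach's fixed point theorem,

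$$\kappa\,t^n\|L(0)\|,\qquad \kappa=\frac1{1-t}. \tag{1.2}$$

It allows about $\kappa\log\kappa$ steps. Another geometric bound is stated in [2, Theorem 4.3] under further conditions. Does order convexity alone make (NM) faster than the simple iteration?

We answer this question for order unit norms and additive convergence structures, which include the monotone case. The answer depends only on the cone.

- On a *uniformly regular* cone, $\Theta(\log\kappa)$ steps are needed in the worst case. On every other cone, (1.2) is exactly the worst-case error of (NM). Nothing in between occurs (Theorem 3.1). The first class contains all finite-dimensional cones, and also the cone $\{(x,p):\|x\|\le p\}$ over any Banach space.
- On $\mathbb R^d_+$ we compute the worst-case error for all $n$, $d$ and $t$. As $t\to1$, the number of steps is asymptotic to $\log\kappa/\log(1/\rho)$, where $\rho+\rho^d=1$. The same upper bound holds on every cone of dimension $d$, and $d$ may be replaced by a barrier parameter of the cone (Theorem 4.3 and Corollary 4.4).

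Earlier quantitative results that we know of need more smoothness, more algebraic structure, or one variable. Gragg and Tapia [6] gave optimal bounds for a Lipschitz derivative. Esparza, Kiefer and Luttenberger [4] and Stewart, Etessami and Yannakakis [15] treated polynomial systems with nonnegative coefficients. They include singular solutions, which we exclude. The closest upper bounds concern scalar convex equations: see Radzik [14], Aravkin et al. [1], and Wang, Chen and Xia [17], who obtain the sharp order $\exp(-n\log n+O(n))$. Radzik's idea that each step either reduces the error or uses up part of the available change of slope underlies Section 4.

Jang and Ryu [8] proved that derivatives do not help deterministic methods in the worst case for smooth contractions on Euclidean spaces of high dimension. Our lower bounds use, as theirs do, a chain of functions that are first flat and then affine. Chain constructions go back to [11]. The main work here is the upper bound in Theorem 3.1, which shows that long chains of almost disjoint positive vectors are the only obstruction to fast convergence.

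Section 2 fixes the setting. Section 3 proves the dichotomy, and Section 4 gives the sharp constants. Section 5 treats the normed and componentwise structures, the classical monotone Newton theorem, and integral equations.

## 2. Preliminaries

Throughout, $\mathcal V\ne\{0\}$ is a real Banach space ordered by a closed convex cone $\mathcal C$. Its norm is given by an order unit $e\in\mathcal C$:

$$\|v\|=\inf\{\lambda\ge0:-\lambda e\le v\le\lambda e\}.$$

A normal cone with an interior point admits an equivalent norm of this form. For linear operators, $P\le Q$ means $(Q-P)\mathcal C\subset\mathcal C$. If $P\ge0$, then $\|P\|=\|Pe\|$. A *state* is a positive linear functional $\phi$ with $\phi(e)=1$. By the Hahn–Banach theorem, the states determine the order, and every $v\in\mathcal C$ has a state with $\phi(v)=\|v\|$.

**Definition 2.1** (cf. [2,10]). A *convergence structure* consists of a real Banach space $\mathcal X$ and a closed convex cone $\mathcal W$ with $\{0\}\times\mathcal C\subset\mathcal W\subset\mathcal X\times\mathcal C$, subject to the following condition. Let $\mathcal D$ be the projection of $\mathcal W$ to $\mathcal X$. For each $x\in\mathcal D$ there is a least $p$ with $(x,p)\in\mathcal W$, written $/x/$, and $\|x\|\le\|/x/\|$.

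The map $/\cdot/$ is positively homogeneous and subadditive. We call the structure *additive* if $/x+y/=/x/+/y/$ on $\mathcal D$.

**Example 2.2.**

(a) In the *normed structure*, $\mathcal V=\mathbb R$ and $\mathcal W=\{(x,p):\|x\|\le p\}$.

(b) In the *componentwise structure*, $\mathcal X=\mathcal V=\mathbb R^d$ and $\mathcal W=\{(x,p):|x_i|\le p_i\text{ for all }i\}$.

(c) In the *monotone structure*, $\mathcal X=\mathcal V$ and $\mathcal W=\{(x,p):0\le x\le p\}$. It is additive, with $/x/=x$.

(d) Another additive structure is given by $\mathcal X=L^1[0,1]$, $\mathcal V=\mathbb R$ and $\mathcal W=\{(x,p):x\ge0,\ \int x\le p\}$.

For a bounded operator $A$ on $\mathcal X$, let $B(A)$ be the set of operators $P\ge0$ such that $(x,p)\in\mathcal W$ implies $(Ax,Pp)\in\mathcal W$. This set is convex and contains every operator larger than one of its elements. Also $B(A)+B(A')\subset B(A+A')$. Put $U(a)=\{x:(x,a)\in\mathcal W\}$.

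**Definition 2.3.** Let $0<t<1$ and $a\in\mathcal C$. Let $F$ and $L$ be $C^1$ maps into $\mathcal X$ and $\mathcal V$, defined on open sets containing $U(a)$ and $[0,a]$, respectively. The problem $(F,L,a)$ is *$t$-admissible* if

$$L'(p)\le L'(q)\qquad(0\le p\le q\le a), \tag{2.1}$$

$$L'(/x/+/y/)-L'(/x/)\in B\big(F'(x)-F'(x+y)\big)\qquad(x,y\in\mathcal D,\ /x/+/y/\le a), \tag{2.2}$$

$$L'(0)\in B(I-F'(0)),\qquad(-F(0),L(0))\in\mathcal W,\qquad L(a)\le a, \tag{2.3}$$

$$\|L'(a)\|\le t. \tag{2.4}$$

We write $\kappa=1/(1-t)$ and $\eta=\|L(0)\|$. As in [2,10], (NM) is defined by

$$x_0=0,\qquad x_{n+1}=x_n+y_n,\qquad y_n=\sum_{j\ge0}(I-F'(x_n))^j(-F(x_n)). \tag{2.5}$$

**Remark 2.4.** Conditions (2.1)–(2.3) hold under the hypotheses of [2, Theorem 3.1]. Condition (2.4) quantifies the remaining hypothesis there, $L'(a)^na\to0$. Indeed, if that hypothesis holds and $a$ is interior to $\mathcal C$, then (2.4) holds for some $t<1$ with the order unit $(I-L'(a))^{-1}a$.

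In the monotone structure, $F=I-L$ is $t$-admissible as soon as $L(0)\ge0$, $L'(0)\ge0$, $L(a)\le a$, and (2.1) and (2.4) hold.

The convergence assertion in the next lemma is Meyer's. We include a proof because we need the estimates. Put

$$s_n=/x_n/,\quad c_n=/y_n/,\quad r_n=/{-F(x_n)}/,\quad P_n=L'(s_n),\quad Q=L'(a),\quad R=(I-Q)^{-1}.$$

**Lemma 2.5.** *For a $t$-admissible problem, (NM) is well defined and converges to a zero $x^\star\in U(a)$ of $F$. Moreover, $s_n+c_n\le a$ and*

$$c_n\le(I-P_n)^{-1}r_n,\qquad r_{n+1}\le\int_0^1\big(L'(s_n+\lambda c_n)-P_n\big)c_n\,d\lambda,\qquad /x^\star-x_n/\le Rr_n. \tag{2.6}$$

*If $0<\beta\le1$ and $r_{n+1}\le\beta(Q-P_n)c_n$ for all $n$, which is always true for $\beta=1$, then*

$$\|/x^\star-x_n/\|\le\kappa\eta(\beta t)^n. \tag{2.7}$$

**Proof.** Put $\sigma_n=c_0+\dots+c_{n-1}$. We prove by induction that $x_n,-F(x_n)\in\mathcal D$ and

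$$s_n\le\sigma_n\le a,\qquad r_n\le L(\sigma_n)-\sigma_n.$$

For $n=0$ this follows from (2.3). Assume it for $n$. By (2.2) and (2.3), $P_n\in B(I-F'(x_n))$. The $j$th term in (2.5) therefore lies in $U(P_n^jr_n)$. Since $\|P_n\|\le t$, the series converges, $y_n\in\mathcal D$, and the first inequality in (2.6) holds. The identity $y_n=(I-F'(x_n))y_n-F(x_n)$ gives $c_n\le P_nc_n+r_n$. Using (2.1) and $L(a)\le a$, we get

$$(I-L'(\sigma_n))c_n\le L(\sigma_n)-\sigma_n\le(I-L'(\sigma_n))(a-\sigma_n).$$

The inverse of $I-L'(\sigma_n)$ is positive, so $s_{n+1}\le s_n+c_n\le\sigma_{n+1}\le a$. Next,

$$-F(x_{n+1})=\int_0^1\big(F'(x_n)-F'(x_n+\lambda y_n)\big)y_n\,d\lambda. \tag{2.8}$$

As $\mathcal W$ is closed and convex, (2.2) gives $-F(x_{n+1})\in\mathcal D$ and the second inequality in (2.6). Replacing $s_n$ by $\sigma_n$ in $L'(s_n+\lambda c_n)$, we obtain

$$r_{n+1}\le L(\sigma_{n+1})-L(\sigma_n)-P_nc_n\le L(\sigma_{n+1})-L(\sigma_n)-c_n+r_n\le L(\sigma_{n+1})-\sigma_{n+1}.$$

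This closes the induction.

Let $G_n=(I-P_n)^{-1}\ge I$. Since $R(Q-P_n)G_n=R-G_n$,

$$Rr_{n+1}\le\beta(R-G_n)r_n\le\beta QRr_n.$$

Thus $\|r_n\|\le\|Rr_n\|\le\kappa\eta(\beta t)^n$. Taking $\beta=1$ also gives $c_n+Rr_{n+1}\le Rr_n$, so $(x_m-x_n,Rr_n)\in\mathcal W$ for $m\ge n$. Hence $(x_n)$ is a Cauchy sequence and $F(x_n)\to0$. Letting $m\to\infty$ proves the remaining assertions. □

**Definition 2.6.** For $\theta>0$, let $N(\theta)$ be the supremum of the integers $m$ for which there are $v_1,\dots,v_m\in\mathcal C$ with

$$v_1+\dots+v_m\le e,\qquad\|v_i\|\ge\theta\quad(1\le i\le m).$$

The cone is *uniformly regular* if $N(\theta)<\infty$ for all $\theta>0$.

A cone is regular in the sense of Krasnosel'skii [9] if increasing order bounded sequences converge. Definition 2.6 asks for a uniform bound on the number of their large increments. The property does not depend on the choice of $e$.

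If a linear functional $\phi$ satisfies $\|v\|\le\phi(v)$ on $\mathcal C$, then $N(\theta)\le\phi(e)/\theta$. This covers all finite-dimensional cones. It also covers the cone $\{(x,p):\|x\|\le p\}$ over any Banach space, with $e=(0,1)$ and $\phi(x,p)=2p$. The positive cones of $C[0,1]$ and $\ell^\infty$ are not uniformly regular.

## 3. Semilocal complexity analysis of (NM)

Fix $(\mathcal V,\mathcal C,e)$. The worst-case error of (NM) is

$$E_n(t)=\sup\frac{\|/x^\star-x_n/\|}{\eta},$$

where the supremum is over all additive convergence structures and all $t$-admissible problems with $\eta>0$. Additivity gives $/x^\star-x_n/=c_n+/x^\star-x_{n+1}/$, so $E_n(t)$ is nonincreasing in $n$. Let $n^\star(t,\varepsilon)$ be the least $n$ with $E_n(t)\le\varepsilon$.

**Theorem 3.1.**

(a) *Suppose that $\mathcal C$ is uniformly regular. For each $\theta\in(0,1)$ there is a constant $\Gamma$, depending only on $\theta$ and the function $N$, such that*

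$$(\kappa^{1/n}-1)^n\le E_n(t)\le(2\kappa)^{\Gamma}\theta^n\qquad(n\ge1,\ 0<t<1). \tag{3.1}$$

(b) *Suppose that $\mathcal C$ is not uniformly regular. Then*

$$E_n(t)=\kappa\,t^n\qquad(n\ge1,\ 0<t<1). \tag{3.2}$$

*Consequently, for fixed $\varepsilon\in(0,1]$ and $t\to1$, we have $n^\star(t,\varepsilon)=\Theta(\log\kappa)$ in case* (a) *and $n^\star(t,\varepsilon)\sim\kappa\log\kappa$ in case* (b).

**Remark 3.2.** In case (a), $E_n(t)^{1/n}\to0$. Convergence is thus superlinear uniformly over the whole class, although the derivatives have no common modulus of continuity. All our lower bounds use only $C^\infty$ problems in the monotone structure. These problems depend on $n$, so (3.2) does not conflict with the eventual quadratic convergence of (NM) on each of them.

We first reduce the theorem to a question about linear operators. A *$t$-chain* is a sequence of operators $0\le P_0\le\dots\le P_n$ on $\mathcal V$ with $\|P_n\|\le t$. For such a chain, put

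$$G_k=(I-P_k)^{-1},\qquad D_k=P_k-P_{k-1},\qquad\Pi_0=G_0,\qquad\Pi_k=G_kD_k\Pi_{k-1}.$$

The vectors $h_k=G_ke$ satisfy

$$e\le h_0\le\dots\le h_n\le\kappa e,\qquad G_kD_kh_{k-1}=h_k-h_{k-1}. \tag{3.3}$$

**Lemma 3.3.** *Let $n\ge1$.*

(i) *For a $t$-admissible problem in an additive structure, the operators $L'(s_0),\dots,L'(s_{n-1}),L'(a)$ form a $t$-chain, and*

$$/x^\star-x_n/\le\Pi_nL(0)\le\eta\,\Pi_ne.$$

(ii) *Suppose that a $t$-chain has $P_0=0$ and $D_kv=\phi_k(v)w_k$, with states $\phi_k$ and vectors $w_k\in\mathcal C$. Then $E_n(t)\ge\|\Pi_n\|$.*

**Proof.** (i) Additivity gives $s_{k+1}=s_k+c_k$, so the operators increase. By (2.6), $r_{k+1}\le D_{k+1}G_kr_k$ for $k<n$. Now use $r_0\le L(0)$ and $/x^\star-x_n/\le G_nr_n$.

(ii) We may assume that $\Pi_ne\ne0$. Fix $\delta\in(0,1)$. Choose a $C^\infty$ probability density $\chi$ with support in $[0,1]$ and mean $\delta$, and put

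$$g(z)=\int\max(z-u,0)\,\chi(u)\,du.$$

This function is smooth and convex. It vanishes for $z\le0$ and equals $z-\delta$ for $z\ge1$. Define

$$u_k=(1-\delta)^k\Pi_ke,\qquad p_0=0,\qquad p_{k+1}=p_k+u_k,\qquad z_k=\phi_k(u_{k-1}).$$

The numbers $z_1,\dots,z_n$ are positive because $\Pi_ne\ne0$. Set

$$L(p)=e+\sum_{k=1}^nz_k\,g\!\left(\frac{\phi_k(p-p_{k-1})}{z_k}\right)w_k.$$

The derivative $L'$ is increasing and lies between $0$ and $P_n$. Also $L(0)=e$ and $L(\kappa e)\le e+t\kappa e=\kappa e$. Hence $(I-L,L,\kappa e)$ is $t$-admissible in the monotone structure, with $\eta=1$.

At $p_k$, the argument of $g$ is at least $1$ in the first $k$ terms and at most $0$ in the others. Therefore $L'(p_k)=P_k$ and

$$L(p_k)-L(p_{k-1})=P_{k-1}u_{k-1}+(1-\delta)D_ku_{k-1}.$$

Since $(1-\delta)D_ku_{k-1}=(I-P_k)u_k$, induction gives $L(p_k)-p_k=(I-P_k)u_k$ for $0\le k\le n$. Thus $x_k=p_k$ for $k\le n+1$, and

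$$x^\star-x_n\ge u_n=(1-\delta)^n\Pi_ne.$$

Let $\delta\to0$. □

Put $\psi(0)=1$ and $\psi(m)=(1-\kappa^{-1/m})^m$ for $m>0$. Note that $\psi(1)=t$.

**Lemma 3.4.** *Suppose that $N(\theta)\ge d$ for every $\theta<1$. If the nonnegative integers $m_1,\dots,m_d$ have sum $n\ge1$, then*

$$E_n(t)\ge\kappa\,\psi(m_1)\cdots\psi(m_d).$$

**Proof.** After decreasing $d$, we may assume that all $m_i\ge1$. Put $\mu_i=\kappa^{-1/m_i}$. We first build a chain $\hat P_k$ on $\mathbb R^d$ with order unit $\mathbf 1$. Start from the zero matrix and raise one entry at each step. Treat the rows in increasing order, spending $m_i$ steps on row $i$.

- In row $1$, give the diagonal entry the successive values $1-\mu_1^{\,j}$, $j=1,\dots,m_1$.
- In row $i\ge2$, first set the entry $(i,i-1)$ to $(\mu_i^{-1}-1)/\kappa$. Then give the diagonal entry the successive values $1-\mu_i^{\,j-1}$, $j=2,\dots,m_i$.

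Each final row sum is $1-\mu_i^{m_i}=t$. After the $j$th step in row $i$, forward substitution gives

$$\hat h_k=(\kappa,\dots,\kappa,\mu_i^{-j},1,\dots,1),$$

with $\mu_i^{-j}$ in position $i$.

Let $i(k)$ be the row changed at step $k$, and put $i(0)=1$ and $\pi_k=\prod_{l=1}^k(1-\mu_{i(l)})$. We claim that $\hat\Pi_k\mathbf 1$ and $\pi_k\hat h_k$ agree in coordinate $i(k)$. This is clear for $k=0$. The only nonzero entry of $\hat D_k$ lies in column $i(k-1)$. The claim for $k-1$ and (3.3) therefore give

$$\hat\Pi_k\mathbf 1=\pi_{k-1}\hat G_k\hat D_k\hat h_{k-1}=\pi_{k-1}(\hat h_k-\hat h_{k-1}),$$

which proves the claim for $k$. In particular, $\|\hat\Pi_n\mathbf 1\|_\infty\ge\kappa\prod_i\psi(m_i)$.

We now transfer the chain to $\mathcal V$. For $\theta<1$, take $v_1,\dots,v_d$ as in Definition 2.6 and states $\phi_i$ with $\phi_i(v_i)\ge\theta$. Define $J\xi=\sum_i\xi_iv_i$ and $Sv=(\phi_i(v))_i$. The operators $P_k=J\hat P_kS$ form a $t$-chain of the type in Lemma 3.3(ii).

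The matrix $Z=SJ$ is nonnegative, with row sums at most $1$ and diagonal entries at least $\theta$. Hence $Z\to I$ as $\theta\to1$. We have

$$SG_k=(I-Z\hat P_k)^{-1}S,\qquad SD_k=Z\hat D_kS,\qquad Se=\mathbf 1.$$

It follows that $S\Pi_ne\to\hat\Pi_n\mathbf 1$. Since $E_n(t)\ge\|\Pi_ne\|\ge\|S\Pi_ne\|_\infty$, the lemma follows. □

The next proof is the blocking argument of James [7].

**Lemma 3.5.** *If $N(\theta)<\infty$ for one $\theta\in(0,1)$, then $\mathcal C$ is uniformly regular.*

**Proof.** Put $m=N(\theta)+1$. Suppose that $m^2$ vectors in $\mathcal C$, each of norm at least $\theta^2$, have sum at most $e$. Split them into $m$ groups of size $m$. The sum of some group has norm less than $\theta$. Dividing the vectors of that group by $\theta$ gives $N(\theta)\ge m$, a contradiction. Thus $N(\theta^2)<\infty$, and the argument can be iterated. □

The central step is a perturbation lemma whose constants do not deteriorate as the operators approach norm one.

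**Lemma 3.6.** *Let $\mathcal C$ be uniformly regular. There are $\gamma\in(0,1/8]$ and $M<\infty$, depending only on $N(1/2)$, with the following property. If $0\le P\le\tilde P$, $\|\tilde P\|<1$ and*

$$\|\tilde P^{\ell}-P^{\ell}\|\le\gamma\qquad(\ell=1,2,4,8,\dots), \tag{3.4}$$

*then $\|(I-\tilde P)^{-1}(\tilde P-P)\|\le M$.*

**Proof.** Put $b=N(1/2)+1$. Choose an integer $m\ge2$ with $(m+1)^{2b}2^{b-m}\le1/4$, and set $\gamma=1/(8bm)$. Let

$$D=\tilde P-P,\qquad T=(I-P)^{-1}D=\sum_{i\ge0}P^iD.$$

Since $De\le(I-P)e$, we have $\|T\|\le1$. We shall show that $\|T^m\|\le1/2$.

*Step 1: a short block followed by a longer one is small.* Write $T=\sum_{j\ge0}T_j$, where

$$T_0=D,\qquad T_j=\sum_{2^{j-1}\le i<2^j}P^iD\quad(j\ge1).$$

Let $T_{\le j}$ and $T_{\ge j}$ denote the sums of the blocks with index at most $j$ and at least $j$. We claim that

$$\|T_{\le j}T_{\ge j}\|\le2\gamma\qquad(j\ge0). \tag{3.5}$$

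For $j=0$ this follows from $\|D\|\le\gamma$. For $j\ge1$, put $\ell=2^{j-1}$. Then

$$T_{\le j}=(I+P^\ell)\sum_{i<\ell}P^iD,\qquad T_{\ge j}e=P^\ell Te\le\tilde P^{\ell}e\le\tilde P^{\ell-1-i}e\quad(0\le i<\ell).$$

Consequently,

$$T_{\le j}T_{\ge j}e\le(I+P^\ell)\sum_{i<\ell}P^iD\tilde P^{\ell-1-i}e=(I+P^\ell)(\tilde P^\ell-P^\ell)e,$$

and (3.5) follows from (3.4).

*Step 2: reduction to boundedly many pieces.* Put $j(0)=-1$. For as long as it exists, let $j(k)$ be the least $j>j(k-1)$ such that

$$\|T_{j(k-1)+1}+\dots+T_j\|\ge1/2.$$

Since $Te\le e$, this produces $q\le b$ indices. We obtain

$$T=A_1+T_{j(1)}+A_2+\dots+T_{j(q)}+A_{q+1}, \tag{3.6}$$

where $A_1,\dots,A_{q+1}$ collect the blocks before, between and after the selected ones. Some of them may be zero. By construction, $\|A_k\|\le1/2$ and $\|T_{j(k)}\|\le1$.

*Step 3: expansion of $T^m$.* Regard the $2q+1$ terms of (3.6) as letters, ordered as written. Expand $T^m$ into words of length $m$. Each word is a positive operator. Call a word *rising* if, for some $k$, a letter at or before $T_{j(k)}$ is immediately followed by a letter at or after $T_{j(k)}$. The sum of the rising words is at most

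$$\sum_{i=0}^{m-2}\sum_{k=1}^qT^i\,T_{\le j(k)}T_{\ge j(k)}\,T^{m-2-i}.$$

By (3.5), its norm is at most $2\gamma bm=1/4$.

The two kinds of letters alternate in (3.6). Hence, in a word that is not rising, the letters are nonincreasing and each $T_{j(k)}$ occurs at most once. Such a word has norm at most $2^{q-m}$. It is determined by the multiplicities of its letters, so there are at most $(m+1)^{2q}$ such words. Their sum has norm at most $1/4$.

Thus $\|T^m\|\le1/2$. Finally, $I-\tilde P=(I-P)(I-T)$, so

$$\|(I-\tilde P)^{-1}D\|=\Big\|\sum_{i\ge1}T^i\Big\|\le\sum_{i\ge0}2^{-\lfloor i/m\rfloor}=2m.$$

Take $M=2m$. □

**Proof of Theorem 3.1.** (b) By Lemma 3.5, $N(\theta)=\infty$ for all $\theta<1$. Lemma 3.4 with $d=n$ and all $m_i=1$ gives $E_n(t)\ge\kappa t^n$. The reverse inequality is (2.7).

(a) The lower bound is Lemma 3.4 with $d=1$. For the upper bound, by Lemma 3.3(i), it suffices to estimate $\|\Pi_n\|$ for an arbitrary $t$-chain. Extend the chain by linear interpolation to a continuous increasing path $P_\tau$, $0\le\tau\le n$, and put $G_\tau=(I-P_\tau)^{-1}$.

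We use the following observation twice. Let $u$ be a continuous increasing path in $[0,\lambda e]$, and let $\delta>0$. Then at most $N(\delta/\lambda)$ points suffice to cut its parameter interval into parts on which the increment of $u$ has norm at most $\delta$. To see this, place a point whenever the increment since the preceding point reaches norm $\delta$, and apply Definition 2.6.

Take $\gamma$ and $M$ from Lemma 3.6. If $\ell\ge\kappa\log(1/\gamma)$, every increment of $\tau\mapsto P_\tau^\ell e$ has norm at most $t^\ell\le\gamma$. The number of smaller powers of two is at most

$$Y=1+\log_2\big(\kappa\log(1/\gamma)\big).$$

For each of them, apply the observation to $\tau\mapsto P_\tau^\ell e$ with $\lambda=1$ and $\delta=\gamma$. Altogether this gives at most $YN(\gamma)$ points. On each resulting interval $[\tau_0,\tau_1]$, Lemma 3.6 yields

$$\|G_{\tau_1}(P_{\tau_1}-P_{\tau_0})\|\le M.$$

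On that interval, apply the observation to $u(\tau)=G_{\tau_1}(P_\tau-P_{\tau_0})e$ with $\lambda=M$ and $\delta=\theta$. The total number of points is now at most

$$K=\big(YN(\gamma)+1\big)\big(N(\theta/M)+1\big).$$

Since $G_\tau$ increases with $\tau$, we have

$$\|G_{\tau'}(P_{\tau'}-P_\tau)\|\le\theta \tag{3.7}$$

whenever $\tau\le\tau'$ lie in the same part of the final partition.

Let $j_k$ be the number of partition points in $(k-1,k)$. Observe that

$$I+G_{\tau'}(P_{\tau'}-P_\tau)=G_{\tau'}G_\tau^{-1}.$$

By telescoping, $I+G_kD_k$ is a product of $j_k+1$ operators of this form, each satisfying (3.7). Hence

$$\|G_kD_k\|\le(1+\theta)^{j_k+1}-1\le\theta\,(2^{j_k+1}-1)\le\theta\,3^{j_k}.$$

Multiplying these bounds gives $\|\Pi_n\|\le\kappa\,3^K\theta^n$. The ratio $K/\log(2\kappa)$ is bounded in terms of $\theta$ and $N$ alone, so (3.1) follows.

The lower bound in (3.1) exceeds $1$ for $n<\log_2\kappa$. Together with the upper bound and (3.2), this proves the statements about $n^\star$. □

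## 4. (NM) and determinant functions

In finite dimension, a scalar function on the cone gives sharp constants.

**Definition 4.1.** A *determinant function of degree $\nu$* is a map $\Delta:\operatorname{int}\mathcal C\to(0,\infty)$ such that $\Delta(\lambda h)=\lambda^\nu\Delta(h)$ for $\lambda>0$ and

$$h\le h'\quad\Longrightarrow\quad\Delta(h)\,h'\le\Delta(h')\,h. \tag{4.1}$$

Condition (4.1) implies that $\Delta$ is increasing and that $\nu\ge1$.

**Lemma 4.2.** *A determinant function of degree $\nu$ exists in each of the following cases:*

(i) *$\dim\mathcal V=\nu<\infty$;*

(ii) *$\mathcal C$ is the cone of real symmetric positive semidefinite $\nu\times\nu$ matrices;*

(iii) *$\mathcal V$ is finite-dimensional and $\mathcal C$ has a $\nu$-logarithmically homogeneous self-concordant barrier in the sense of* [12].

**Proof.** Suppose that $\Phi=\log\Delta$ is $C^1$ and

$$v\le(\Phi'(h)v)\,h\qquad(v\in\mathcal C,\ h\in\operatorname{int}\mathcal C). \tag{4.2}$$

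Then every state $\phi$ satisfies $\frac d{d\lambda}\log\phi(h+\lambda v)\le\frac d{d\lambda}\Phi(h+\lambda v)$. Integration over $[0,1]$, with $v=h'-h$, gives (4.1). It remains to verify (4.2) for a function $\Delta$ of degree $\nu$.

(i) Let $1/\Delta(h)=\int_{\mathcal C^*}\exp(-\xi(h))\,d\xi$ be the characteristic function of the cone [5, Chapter I]. Write $\xi=r\zeta$, with $r>0$ and $\zeta$ in the convex body $\Sigma=\{\zeta\in\mathcal C^*:\zeta(h)=1\}$ of dimension $\nu-1$. Integrating in $r$ shows that $\Phi'(h)=\nu\bar\zeta$, where $\bar\zeta$ is the centroid of $\Sigma$. By the Minkowski–Radon inequality [3], a nonnegative affine function on a convex body of dimension $\nu-1$ is at most $\nu$ times its value at the centroid. Thus $\zeta(v)\le\Phi'(h)v$ on $\Sigma$, which is (4.2).

(ii) Take $\Delta=\det$. Then (4.2) says that the largest eigenvalue of $h^{-1/2}vh^{-1/2}$ is at most its trace.

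(iii) Take $\Delta=\exp(-f)$, where $f$ is the barrier, and put $|v|_h^2=f''(h)[v,v]$. Two standard properties [12, Chapter 2] are that $h-v\in\mathcal C$ if $|v|_h\le1$, and that $|v|_h\le-f'(h)v$ if $v\in\mathcal C$. Together they give (4.2). □

**Theorem 4.3.** *Let $n\ge1$ and $0<t<1$, and let $e$ be any order unit.*

(a) *If $\mathcal C$ has a determinant function of degree $\nu$, then*

$$E_n(t)\le\kappa\big(1-\kappa^{-\nu/n}\big)^n\le\kappa\Big(\frac{\nu\log\kappa}{n}\Big)^n. \tag{4.3}$$

(b) *For $\mathbb R^d_+$, and for the positive semidefinite $d\times d$ matrices, the first inequality in (4.3) is an equality with $\nu=d$ whenever $d$ divides $n$.*

(c) *For $\mathbb R^d_+$ and $n=md+q$, with integers $m\ge0$ and $0\le q<d$,*

$$E_n(t)=\kappa\,\psi(m)^{d-q}\,\psi(m+1)^q. \tag{4.4}$$

**Proof.** Consider a $t$-chain and numbers $\mu_k\in(0,1]$ with $h_{k-1}\ge\mu_kh_k$. By (3.3), $G_kD_kh_{k-1}\le(1-\mu_k)h_k$. Hence

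$$\Pi_ne\le\prod_{k=1}^n(1-\mu_k)\,h_n\le\kappa\prod_{k=1}^n(1-\mu_k)\,e. \tag{4.5}$$

If $l$ of the numbers $\mu_k$ have product at least $\lambda$, two applications of the arithmetic–geometric mean inequality give

$$\prod(1-\mu_k)\le\Big(1-\frac1l\sum\mu_k\Big)^l\le(1-\lambda^{1/l})^l, \tag{4.6}$$

where the product and the sum run over those $l$ numbers.

(a) By (4.1) we may take $\mu_k=\Delta(h_{k-1})/\Delta(h_k)$. The product of these numbers is at least $\Delta(e)/\Delta(\kappa e)=\kappa^{-\nu}$. Apply (4.5), (4.6) and Lemma 3.3(i). The second inequality in (4.3) follows from $1-\exp(-z)\le z$.

(b) In both cones, $e$ is a sum of $d$ elements of $\mathcal C$ of norm one. For the orthant, take its coordinate parts. For matrices, take $e^{1/2}u_iu_i^{T}e^{1/2}$, where $(u_i)$ is an orthonormal basis. Lemma 3.4 with $m_i=n/d$ now matches the bound given by (a) and Lemma 4.2.

(c) The lower bound is Lemma 3.4. For the upper bound, take $\mu_k=\min_i(h_{k-1})_i/(h_k)_i$, and assign step $k$ to a coordinate attaining the minimum. Suppose that coordinate $i$ receives $m_i$ steps. The product of the corresponding $\mu_k$ is at least $(h_0)_i/(h_n)_i\ge1/\kappa$. By (4.5) and (4.6),

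$$\|\Pi_n\|\le\kappa\prod_{i=1}^d\psi(m_i).$$

The function $f(z)=\log(1-\exp(-z))$ is concave on $(0,\infty)$. Hence so is $\log\psi(y)=y\,f((\log\kappa)/y)$, which tends to $0$ as $y\to0$. The last product is therefore largest when the $m_i$ differ by at most one. □

**Corollary 4.4.** *Suppose that $\mathcal C$ has a determinant function of degree $\nu$. Let $\rho_\nu\in(0,1)$ solve $\rho+\rho^\nu=1$. For $0<\varepsilon\le1$,*

$$n^\star(t,\varepsilon)\le\left\lceil\frac{\log(\kappa/\varepsilon)}{\log(1/\rho_\nu)}\right\rceil.$$

*For the two cones in Theorem 4.3*(b)*, we also have*

$$n^\star(t,\varepsilon)\ge\frac{\log\kappa}{\log(1/\rho_d)}-d.$$

**Proof.** Put $z=(\varepsilon/\kappa)^{1/n}$. By (4.3), $E_n(t)\le\varepsilon\big((1-z^\nu)/z\big)^n$, and this is at most $\varepsilon$ when $z\ge\rho_\nu$.

For the two special cones, Theorem 4.3(b) gives $E_n(t)>1$ at every positive multiple $n$ of $d$ below $\log\kappa/\log(1/\rho_d)$. The lower bound follows because $E_n(t)$ is nonincreasing. □

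**Remark 4.5.** We have $\rho_1=1/2$ and $\rho_2=(\sqrt5-1)/2$, while $1/\log(1/\rho_d)\sim d/\log d$ as $d\to\infty$. On $\mathbb R^d_+$, formula (4.4) equals $\kappa t^n$ for $n\le d$. In the worst case, (NM) thus gains nothing on (1.2) during its first $d$ steps. For semidefinite matrices, the number of steps is governed by the size $d$ of the matrices, although there are $d(d+1)/2$ unknowns.

## 5. Special cases and applications

Call a convergence structure *norm-like* if $\mathcal D=\mathcal X$, $/{-x}/=/x/$, and for all $x,y$ there is a $z$ with

$$/z/=/y/,\qquad/x+z/=/x/+/y/.$$

The structures in Example 2.2(a) and (b) are norm-like: choose $z$ in the direction of $x$, or with the signs of the coordinates of $x$.

**Proposition 5.1.** *Let $(F,L,a)$ be $t$-admissible. The cone need not be uniformly regular.*

(a) *If the structure is norm-like, then $\|/x^\star-x_n/\|\le\kappa\eta\,(8t/9)^n$.*

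(b) *In any structure, if $\lambda\mapsto L'(p+\lambda q)$ is convex on $[0,1]$ whenever $p,q\in\mathcal C$ and $p+q\le a$, then $\|/x^\star-x_n/\|\le\kappa\eta\,(t/2)^n$.*

**Proof.** (a) Put $A_\lambda=F'(x_n)-F'(x_n+\lambda y_n)$ and $S_\lambda=L'(s_n+\lambda c_n)$. By (2.2), $S_\lambda-P_n\in B(A_\lambda)$. Hence $Q-P_n\in B(A_\lambda)$ for $0\le\lambda\le1$.

For $\lambda\le1/3$, choose $z$ with $/z/=\lambda c_n$ and $/x_n+z/=s_n+\lambda c_n$. Apply (2.2) at $x_n+z$ with the displacements $-z$ and $\lambda y_n-z$. This is allowed because $s_n+3\lambda c_n\le a$. It shows that $Q-S_\lambda$ is a bound for both

$$F'(x_n+z)-F'(x_n)\qquad\text{and}\qquad F'(x_n+z)-F'(x_n+\lambda y_n).$$

In a norm-like structure $B(-A)=B(A)$, so $2(Q-S_\lambda)\in B(A_\lambda)$. By convexity,

$$\tfrac23(Q-P_n)=\tfrac23(S_\lambda-P_n)+\tfrac13\cdot2(Q-S_\lambda)\in B(A_\lambda).$$

Inserting these bounds in (2.8) gives $r_{n+1}\le\frac89(Q-P_n)c_n$. Now apply (2.7).

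(b) Here $S_\lambda-P_n\le\lambda(Q-P_n)$. By (2.6), we may take $\beta=1/2$ in (2.7). □

Part (b) covers polynomial majorants with positive multilinear coefficients, such as the quadratic majorant of Chandrasekhar's equation. For structures that are neither additive nor norm-like, with majorants not covered by (b), we prove only the general bound (1.2).

**Application 5.2** (the monotone Newton theorem, cf. [13, Section 13.3]). Let $H$ be a $C^1$ map into $\mathbb R^d$, defined near a box $[u^\star,u_0]\subset\mathbb R^d$, with $H(u^\star)=0\le H(u_0)$. Assume that on this box $H'$ is entrywise increasing and has a nonnegative inverse. Choose $w\ge H(u_0)$ with positive entries, and choose $\kappa>1$ such that

$$H'(u^\star)^{-1}w\le\kappa\,H'(u_0)^{-1}w.$$

Then the Newton iterates from $u_0$ satisfy

$$0\le u_n-u^\star\le\kappa\big(1-\kappa^{-d/n}\big)^nH'(u_0)^{-1}w\qquad(n\ge1). \tag{5.1}$$

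To prove this, put

$$A=H'(u_0)^{-1},\qquad e=Aw,\qquad a=u_0-u^\star,\qquad L(p)=p+AH(u_0-p).$$

Then $0\le L(0)\le e$ and $L(a)=a$. The derivative $L'(p)=A\big(H'(u_0)-H'(u_0-p)\big)$ is nonnegative and increasing. The positive vector $h=H'(u^\star)^{-1}w$ satisfies $L'(a)h=h-e\le(1-1/\kappa)h$. Thus $(I-L,L,a)$ is admissible in the monotone structure with order unit $h$. We have $x_n=u_0-u_n$, and $x^\star=a$ because $L$ is a contraction on $[0,a]$.

Lemma 3.3(i) gives $x^\star-x_n\le\Pi_nL(0)\le\Pi_ne$. The estimate of $\Pi_ne$ in the proof of Theorem 4.3(a) uses only (3.3), which holds here because $G_ne=h\le\kappa e$. This proves (5.1).

**Remark 5.3.** A particular problem may be fast even when its cone is not uniformly regular. Consider a $t$-admissible problem in an additive structure. Suppose that $L'(0)$ and all differences $L'(q)-L'(p)$, $0\le p\le q\le a$, map $\mathcal C$ into a closed convex subcone $\mathcal K$. Define $N_{\mathcal K}$ by requiring $v_i\in\mathcal K$ in Definition 2.6.

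The proofs of Lemma 3.6 and of the upper bound in (3.1) apply $N$ only to sums of vectors $P_\tau^i(P_{\tau''}-P_{\tau'})v$, with $\tau'\le\tau''$ and $v\in\mathcal C$. All these sums lie in $\mathcal K$. If $N_{\mathcal K}$ is finite, the problem therefore satisfies

$$\|/x^\star-x_n/\|\le(2\kappa)^\Gamma\theta^n\eta,$$

with $\Gamma$ depending only on $\theta$ and $N_{\mathcal K}$.

**Example 5.4.** On $C[0,1]$, with $e=1$, consider the Hammerstein equation

$$u(s)=L(u)(s):=g(s)+\int_0^1k(s,y)f(y,u(y))\,dy.$$

Let $g$ and $k$ be continuous and nonnegative. Let $f$ and $f_u$ be continuous on $[0,1]\times\mathbb R$, with $f(y,0)\ge0$, and let $f_u(y,u)$ be nonnegative and nondecreasing in $u\ge0$. Assume that a continuous function $a\ge0$ and a constant $\omega$ satisfy

$$L(a)\le a,\qquad\int_0^1k(s,y)f_u(y,a(y))\,dy\le t<1,\qquad k(s,y)\le\omega\,k(\tfrac12,y)$$

for all $s$ and $y$. Remark 5.3 applies with $\mathcal K=\{v\ge0:\|v\|_\infty\le\omega v(\frac12)\}$, for which $N_{\mathcal K}(\theta)\le\omega/\theta$. Hence, for each $\theta\in(0,1)$, the Newton iterates from $0$ satisfy

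$$\|u^\star-u_n\|_\infty\le(2\kappa)^{\Gamma}\theta^n\|L(0)\|_\infty,$$

where $\Gamma$ depends only on $\theta$ and $\omega$.

The kernel condition holds for every strictly positive continuous kernel. It also holds with $\omega=2$ for the Green kernel $k(s,y)=\min(s,y)(1-\max(s,y))$ of the boundary value problem $-u''=f(s,u)$ with nonnegative Dirichlet data. For these boundary value problems, under the assumptions above, (NM) reaches the error $\varepsilon\|L(0)\|_\infty$, $0<\varepsilon\le1$, in $O(\log(2\kappa/\varepsilon))$ steps. The implied constant is absolute, and in particular independent of $f$.
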